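\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\uu{\mathbf{u}} \def\vv{\mathbf{v}}
\def\ba{\mathbf{a}} \def\bb{\mathbf{b}} \def\bc{\mathbf{c}} \def\be{\mathbf{e}}
\def\h{\mathbf{h}} \def\s{\mathbf{s}}
\def\bl{\boldsymbol{\ell}} \def\bxi{\boldsymbol{\xi}} \def\bz{\boldsymbol{\zeta}}
\def\bn{\boldsymbol{\nu}} \def\blambda{\boldsymbol{\lambda}}
\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\K{\mathcal{K}} \def\B{\mathcal{B}}
\def\Reg{\mathfrak{R}} \def\Vio{\mathfrak{V}}

\title{The Price of Efficiency:\\ Computational Lower Bounds for Online Convex
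Optimization with Long Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for online convex optimization with long term constraints avoid projections, but they still evaluate the constraints in every round. We determine how much regret it costs to do less. Our learner knows the constraints, may preprocess them without limit, has polynomial memory, and is charged only for reading or writing a $d$-dimensional vector. We give a single well conditioned constraint, described by $m<d/2$ vectors, on which $q$ such accesses per round force regret plus violation $\widetilde\Omega(\sqrt{T(1+m/q)})$, up to the trivial cap $T$. For strongly convex losses the bound is $\widetilde\Omega(m/q)$. Both bounds are tight up to a logarithmic factor, need no complexity assumption, and hold for horizons up to exponential in $m$. They cover deterministic learners, and randomized learners whose adversary sees the current decision. We then show that long term constraints can provably save computation. On a family of sets given by $2m$ linear constraints, one access per round suffices for $O(\sqrt T)$ regret with no long term violation, whereas the same regret with feasibility in every round takes $\Omega(m/\log m)$ accesses per round.
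\end{abstract}

\section{Introduction}

In online convex optimization a learner submits a decision $\x_t\in\R^d$ in each of $T$ rounds, and an adversary answers with a convex loss $f_t$. The learner is judged by its regret against a convex domain $\K$,
\[
\Reg_T=\sum_{t=1}^T f_t(\x_t)-\min_{\x\in\K}\sum_{t=1}^T f_t(\x).
\]
Online gradient descent (OGD) has regret $O(\sqrt T)$ \citep{zinkevich}, and $O(\log T)$ for strongly convex losses \citep{hak}, at the cost of a projection onto $\K$ in each round. To avoid this cost, \citet{mjy} describe $\K$ by fixed, known constraints $g_i(\x)\le0$ and ask only that the sums $\sum_t g_i(\x_t)$ be small. With one evaluation of the constraints and their gradients per round, they obtain regret $O(\sqrt T)$ with violation $O(T^{3/4})$, or regret $O(T^{3/4})$ with no violation. For linear constraints their mirror prox method gives $O(T^{2/3})$. They leave lower bounds and the strongly convex case as open problems.

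These exponents have since been improved. \citet{jenatton} gave a family of trade-offs. Under Slater's condition, \citet{ynw} obtained $O(\sqrt T)$ regret and violation. \citet{yuneely} reduced the violation to $O(1)$, with an update that is a gradient step when the constraints are linear. Given a strictly feasible point, \citet{polyak} attain $O(\sqrt T)$ regret with \emph{every} decision feasible, again with one evaluation per round. The dependence on $T$ is thus optimal, but two questions about efficiency remain. First, if the constraints are described by $m$ vectors, evaluating them costs $m$ times as much as a gradient step. Can a learner that knows them in advance avoid this factor? Second, since one evaluation per round already allows feasibility in every round, does relaxing to long term constraints ever save work?

Existing lower bounds do not answer these questions. \citet{weibel}, \citet{sinha} and \citet{aggarwal} prove tight bounds for learners that explore an unknown set through a linear optimization oracle, in a dimension that grows polynomially with the number of calls. The running time bounds of \citet{hazankoren} also rest on an instance hidden behind an oracle. Such arguments say nothing once the constraints are handed to the learner. In offline optimization, \citet{marsden} and \citet{menart} bound the number of queries made by algorithms with subquadratic memory, which cannot store the instance. We know of no lower bound beyond the classical $\Omega(\sqrt T)$ for a learner that may store and preprocess its constraints.

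In this paper we prove such a bound in the cell probe model \citep{yao}, with cells large enough to hold a vector. This is the external memory model of \citet{av} with pages of $d$ numbers and no restriction on how data are encoded. An algorithm that performs $q$ vector operations per round makes $O(q)$ probes per round, whatever factorizations, sketches or tables it has prepared. Suppose that $m<d/2$, that $m$ is at least a large constant times $\log(dT)$, and that $q\ge m/T$. Our contributions are as follows.
\begin{itemize}
\item For the single constraint $\|A\y\|+z\le1$, where $\x=(\y,z)$ and $A$ has $m$ rows, every learner with $q$ probes per round has regret plus long term violation
\[
\Omega\left(\sqrt{T\Big(1+\frac{m}{q\log(dT)}\Big)}\right)
\]
on linear losses. In particular, $O(\sqrt T)$ regret and violation require reading $\Omega(md)$ bits in an average round, so one evaluation per round is optimal up to a logarithm.
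\item For strongly convex losses the bound is $\Omega(L\ln(eT/L))$, where $L=1+m/(q\log(dT))$.
\item A simple algorithm with feasible decisions matches both bounds up to the factor $\log(dT)$. Running $L$ times faster thus multiplies the regret by about $\sqrt L$ for convex losses and by about $L$ for strongly convex losses.
\item For linear constraints, long term feasibility is cheaper than feasibility in every round by a factor $\Omega(m/\log m)$.
\end{itemize}

Our proof builds on several earlier ideas. The adversary keeps its gradients orthogonal to the learner's decision and to their own running sum, as in \citet{abrt} and in the bound of \citet{chen} for learners that rarely switch. Our learner may switch in every round, and the main task is to show that cheap moves do not help it. For this we adapt the richness method of \citet{mnsw} to the problem of finding a useful vector near the kernel of a random matrix. Such kernels are also the source of hardness in \citet{marsden}. The closest data structure results that we know are the cell probe bound of \citet{cgl} for exact matrix-vector products over finite fields, and the conditional hardness of projecting onto a preprocessed subspace due to \citet{jpw}.

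Section~\ref{sec:setting} defines the model. Section~\ref{sec:main} proves the lower bounds and gives the matching algorithm. Section~\ref{sec:linear} treats linear constraints, and Section~\ref{sec:con} discusses what the results do not cover.

\section{Notation and Setting}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $[\cdot]_+$ for the coordinatewise positive part, and $\log$ for the binary logarithm. A tilde on $\Omega$ hides powers of $\log(dT)$. Decisions lie in the ball $\B$ of radius $R$ around the origin, $\Pi_\B$ is the projection onto it, and $\K=\{\x\in\B: g_i(\x)\le0\text{ for all }i\}$. Losses and constraints are convex, with subgradients of norm at most $G$ on $\B$. With a single constraint $g$, the long term violation is the signed sum $\Vio_T=\sum_{t=1}^T g(\x_t)$. The adversary chooses $f_t$ after seeing $\x_t$. For a deterministic learner this is the usual worst case over fixed sequences of losses.

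A \emph{learner} has a memory of $S\ge2$ cells of $w$ bits each, a workspace of $W$ bits, and a random seed. Before the game, the memory and the workspace are set to an arbitrary function of the constraints and the seed. The learner begins round $t$ knowing $t$, the seed and the workspace. It makes some probes, submits $\x_t$, is shown the whole function $f_t$, makes further probes, and rewrites the workspace. A \emph{probe} reads one cell and may overwrite it. Each choice is an arbitrary function of everything the learner has seen in the current round. These functions may depend on the sizes of the problem but not on the particular constraints, and all functions are measurable. Only the memory, the workspace and the seed pass to the next round.

The learner has \emph{cost} $q>0$ if, for every $t$, it makes at most $qt$ probes in the first $t$ rounds. Preprocessing, arithmetic and access to the workspace are free. A \emph{vector learner} is one with
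\[
w=\Theta(d\log(dT)),\qquad S\le(dT)^{O(1)},\qquad W=O(w).
\]
The algorithms in this paper do not exploit the free arithmetic, as they use $O(d)$ operations per probe and per round. We analyze them in exact arithmetic and treat rounding in Appendix~\ref{app:round}.

Besides the usual Gaussian tail bound, we use two concentration inequalities. If $\bz$ is uniform on the unit sphere of $\R^m$, $m\ge4$, and $F$ is $1$-Lipschitz, then \citep{ledoux}
\begin{equation}\label{eq:levy}
\Pr\big[F(\bz)>\E F(\bz)+s\big]\le e^{-ms^2/4}\qquad(s>0).
\end{equation}
If $A\in\R^{m\times n}$ has independent $N(0,1/n)$ entries, then \citep{ds}
\begin{equation}\label{eq:norm}
\Pr\big[\|A\|>1+\sqrt{m/n}+s\big]\le e^{-ns^2/2}\qquad(s>0).
\end{equation}

\section{Long Term Constraints under a Computational Budget}\label{sec:main}

Let $n=d-1$ and $R=2$, and write $\x=(\y,z)\in\R^n\times\R$. For $A\in\R^{m\times n}$ with $\|A\|\le2$, define
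\begin{equation}\label{eq:g}
g_A(\x)=\|A\y\|+z-1 .
\end{equation}
This constraint meets the assumptions of \citet{mjy} with absolute constants. It is $\sqrt5$-Lipschitz and $g_A(\mathbf0)=-1$, so $\K$ contains a ball of radius $1/\sqrt5$. Every subgradient has norm at least $1$, which is their Assumption~1. One pass over the $m$ rows of $A$ gives the value and a subgradient.

\subsection{An $\widetilde\Omega(\sqrt{mT/q})$ Lower Bound on Regret plus Violation}

Every loss will contain the term $-z$. In the sum $\Reg_T+\Vio_T$ this cancels the $z$ in (\ref{eq:g}), so the learner in effect pays $\|A\y_t\|$ for leaving $\ker A$. The adversary rewards movement in a fresh direction $\bl$ for a block of rounds. To profit, the learner must find a vector that is correlated with $\bl$ and close to $\ker A$, and we show that this takes about $m$ probes. Until it has made them, the learner does no better than one that stands still.

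The direction is drawn as follows. Let $\bxi\sim N(\mathbf0,I_n/n)$, let $\bz$ be independent and uniform on the unit sphere of $\R^m$, and put
\begin{equation}\label{eq:draw}
\ba=A^\top\bz,\qquad \bl=\bxi+\ba .
\end{equation}
We call $\vv\in\R^n$ a \emph{hit} if
\begin{equation}\label{eq:hit}
\bl^\top\vv>\tfrac12\|\vv\|\qquad\text{and}\qquad\ba^\top\vv\le\tfrac1{10}\|\vv\| .
\end{equation}
The zero vector is never a hit. For a map $\phi:\R^n\to\R^n$, let $\pi_\phi(A)$ be the probability over $(\bxi,\bz)$ that $\phi(\bl)$ is a hit. Our key lemma says that a fixed map works for only an $e^{-\Omega(mn)}$ fraction of matrices, even if it needs only an exponentially small chance of success.

\begin{lemma}\label{lem:map}
Let $\kappa=1/25600$ and $4\le m\le n$, and let $A$ have independent $N(0,1/n)$ entries. For every measurable $\phi$,
\[
\Pr\big[\|A\|\le2\text{ and }\pi_\phi(A)>2e^{-\kappa m}\big]\le e^{-\kappa mn/200}.
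\]
\end{lemma}

\begin{proof}
Take $r=\lceil\kappa m\rceil$ independent draws $(\bxi_i,\bz_i)$, independent of $A$, and define $\ba_i,\bl_i$ by (\ref{eq:draw}). Write $\bz_i=\bz_i'+\bz_i''$, where $\bz_i'$ is the projection of $\bz_i$ onto the span of $\bz_1,\dots,\bz_{i-1}$. Let $E_i$ be the event that $\phi(\bl_i)$ is a hit for the $i$th draw, $\|\bz_i'\|\le1/40$, and $\|A^\top\bz_i'\|\le1/20$. We estimate the probability of $E=E_1\cap\dots\cap E_r$ in two ways.

First fix $A$ with $\|A\|\le2$ and $\pi_\phi(A)>2e^{-\kappa m}$, and condition on the first $i-1$ draws. Their span has dimension at most $\kappa m$, so $\E\|\bz_i'\|\le\sqrt\kappa<1/80$. By (\ref{eq:levy}) with $s=1/80$, we have $\|\bz_i'\|>1/40$ with probability at most $e^{-\kappa m}$. The third condition in $E_i$ follows from the second. Hence $E_i$ has conditional probability at least $e^{-\kappa m}$, and
\begin{equation}\label{eq:low}
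\Pr[E\mid A]\ge e^{-\kappa mr}.
\end{equation}

Now let $A$ be random. Condition on $\bz_i$ and on $(\bxi_j,\bz_j,\ba_j)$ for all $j<i$. This determines $E_1,\dots,E_{i-1}$, the number $\sigma^2=\|\bz_i''\|^2$, and the vector $\bb=A^\top\bz_i'$, which is a linear combination of the earlier $\ba_j$. We may assume $\sigma^2\ge1-1/1600$ and $\|\bb\|\le1/20$, since otherwise $E_i$ fails. As $\bz_i''$ is orthogonal to the earlier $\bz_j$, the vector $\be=A^\top\bz_i''$ is conditionally $N(\mathbf0,\sigma^2I_n/n)$ and independent of $\bxi_i$. Set
\[
\theta=\frac{\sigma^2}{1+\sigma^2}\in[0.49,0.5],\qquad\bn=(1-\theta)\be-\theta\bxi_i .
\]
Then $\bn\sim N(\mathbf0,\theta I_n/n)$. It is jointly Gaussian with $\bxi_i+\be$ and uncorrelated with it, so it is independent of $\bl_i=\bxi_i+\be+\bb$. Moreover,
\[
\ba_i=\be+\bb=\theta\bl_i+(1-\theta)\bb+\bn .
\]
If $\phi(\bl_i)$ is a hit, then $\vv=\phi(\bl_i)/\|\phi(\bl_i)\|$ therefore satisfies
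\[
\bn^\top\vv\le\frac1{10}-\frac{0.49}2+\frac{0.51}{20}<-\frac1{10}.
\]
The unit vector $\vv$ is a function of $\bl_i$, so this has probability at most $e^{-n/(200\theta)}\le e^{-n/100}$. It follows that $\Pr[E]\le e^{-nr/100}$. Together with (\ref{eq:low}), this bounds the probability in the lemma by $e^{\kappa mr-nr/100}\le e^{-nr/200}\le e^{-\kappa mn/200}$.
\end{proof}

The rest of the argument is carried out in the following range of parameters, where $c_0\in(0,1)$ is a sufficiently small absolute constant.

\begin{assumption}\label{ass}
$m\le n/2$, \ $2\le T\le2^{c_0m}$, \ and \ $W\le c_0md$.
\end{assumption}

In particular $m\ge1/c_0$, so $m$ and $n$ are large. For a learner of cost $q$, define
\begin{equation}\label{eq:par}
p=\min\Big\{\frac m{\log S},\frac{md}w\Big\},\qquad
\tau=\max\Big\{1,\min\Big\{T,\Big\lfloor\frac{c_0p}{8q}\Big\rfloor\Big\}\Big\},\qquad N=\lfloor T/\tau\rfloor .
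\end{equation}
Split the first $N\tau$ rounds into consecutive blocks $I_1,\dots,I_N$ of length $\tau$. Let $\delta=10^{-8}/T$, and fix a $\delta$-net $\mathcal N$ of the unit ball of $\R^n$ with $|\mathcal N|\le(3/\delta)^n$. The parameter $\mu\in\{0,1\}$ is the modulus of strong convexity of the losses. We set $\gamma_k=1/(\tau\sqrt N)$ if $\mu=0$, and $\gamma_k=1/(\tau k)$ if $\mu=1$.

Algorithm~\ref{alg:adv} describes the adversary. It maintains a point $\uu_k\in\ker A$ that ends up as the comparator. The losses involve only its rounding $\bc_k$, which limits what they reveal about $A$. We call a block \emph{complete} if it is still live after its last round.

\begin{algorithm}[tb]
\caption{Adversary for the constraint $g_A$}\label{alg:adv}
\begin{algorithmic}[1]
\STATE {\bf Initialization}: any $\uu_1\in\ker A$ with $\|\uu_1\|=1/2$
\FOR{$k=1,\dots,N$}
\STATE Let $\bc_k\in\mathcal N$ be nearest to $\uu_k$, and let $Q_k$ be the orthogonal projector onto $\bc_k^\perp$
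\STATE Draw fresh $\bxi,\bz$ and form $\ba,\bl$ by (\ref{eq:draw})
\STATE Declare the block \emph{live} if $\|\bxi\|\le2$ and the projection of $\bxi$ onto $\ker A\cap\bc_k^\perp$ has norm at least $2/3$
\FOR{$t\in I_k$}
\STATE Observe $\x_t=(\y_t,z_t)$ and set $\vv_t=Q_k\y_t$. If $\vv_t$ is a hit, the block ceases to be live
\STATE Set $\theta_t=\bl^\top\vv_t/\|\vv_t\|^2$ if $0<\bl^\top\vv_t\le\|\vv_t\|/2$, and $\theta_t=0$ otherwise
\STATE Set $\h_t=Q_k(\bl-\theta_t\vv_t)/40$ if the block is live, and $\h_t=\mathbf0$ otherwise
\STATE Reveal $f_t(\x)=-z-\h_t^\top\y+\frac\mu2\|\x-(\bc_k,1)\|^2$
\ENDFOR
\STATE Let $\s_k$ be the projection of $\sum_{t\in I_k}\h_t$ onto $\ker A$, and set $\uu_{k+1}=\uu_k+\gamma_k\s_k$
\ENDFOR
\STATE In any remaining rounds use the same loss with $\h_t=\mathbf0$ and with $\bc_{N+1}\in\mathcal N$ nearest to $\uu_{N+1}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:complete}
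Under Assumption~\ref{ass}, for every learner of cost $q$ there is a matrix $A$ with $\|A\|\le2$ such that, for every $k\le N$, the expected number of complete blocks among the first $k$ is at least $k/2$.
\end{proposition}

\begin{proof}
For any $A$, the space $\ker A\cap\bc_k^\perp$ has dimension at least $n/2-1$. Since $(2/3)^2<1/2$ and $n$ is large, Chebyshev's inequality shows that a block starts live with probability at least $11/12$. If $\tau=1$, the only decision of a block is independent of its draw. A hit then requires $\bxi^\top\vv_t>0.4\|\vv_t\|$, which has probability at most $e^{-0.08n}$, and any $A$ with $\|A\|\le 2$ will do. We may therefore assume $\tau\le c_0p/(8q)$. Let $J=\lfloor c_0p\rfloor$.

\emph{A family of maps.} Fix the seed. By the \emph{uninterrupted run} of a block we mean the run in which $\h_t=Q_k(\bl-\theta_t\vv_t)/40$ in every round, whether or not the block is live. It is determined by $\bl$, $k$, $\bc_k$, and the workspace and memory at the start of the block. It does not otherwise involve $A$.

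Choose a block, a round $t$ in it, a point of $\mathcal N$, a content of the workspace, and a content of the memory with at most $J$ nonzero cells. These choices define a map $\phi$ that sends $\bl$ to the vector $\vv_t$ of the uninterrupted run. We set $\phi(\bl)=\mathbf0$ if $\|\bl\|>4$ or if the run does not produce that decision. The family $\Phi$ of all these maps depends on the seed but not on $A$. By Assumption~\ref{ass} and (\ref{eq:par}),
\[
\log|\Phi|\le2\log T+n\log(3/\delta)+W+J(\log S+w)\le37c_0mn,
\]
where we used $\log(3/\delta)\le30\log T$ and $d\le2n$.

\emph{Choice of $A$.} Call a seed \emph{good} for $A$ if $\pi_\phi(A)\le2e^{-\kappa m}$ for all $\phi\in\Phi$. Take $37c_0\le\kappa/400$, and let $A$ be Gaussian. For each seed, Lemma~\ref{lem:map} and a union bound show that, with probability at most $e^{-\kappa mn/400}$, we have $\|A\|\le2$ and the seed is not good. By (\ref{eq:norm}), $\Pr[\|A\|\le2]\ge1/2$. Hence there is a matrix with $\|A\|\le2$ for which the seed fails to be good with probability at most $2e^{-\kappa mn/400}\le1/12$. Fix this matrix.

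\emph{Cheap hits are rare.} Condition on a good seed and on the history before a block. This fixes $\bc_k$, the workspace and the memory, while $(\bxi,\bz)$ is fresh. Suppose that the block starts live, and that its first hit is submitted in round $t$ after at most $J$ probes in the block. Up to that decision the actual run agrees with the uninterrupted run. Take a list of $J$ addresses that includes the probed cells, and erase all other cells from the initial memory of the block. The run up to $\x_t$ does not change. So $\vv_t=\phi(\bl)$ for a map $\phi\in\Phi$ that is determined by the history, the list and $t$. Given the history there are at most $TS^J$ such maps, and so the event has probability at most
\[
TS^J\cdot2e^{-\kappa m}\le2^{2c_0m+1}e^{-\kappa m}\le1/12 .
\]

\emph{Counting.} If a block is not complete, then it does not start live, or the seed is not good, or the event just bounded occurs, or the block contains more than $J$ probes. Each of the first three cases has probability at most $1/12$. In the last case the block contains more than $c_0p$ probes, which is true of at most $qk\tau/(c_0p)\le k/8$ of the first $k$ blocks. The expected number of incomplete blocks is thus at most $k/4+k/8$.
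\end{proof}

The next lemma holds on every run and does not depend on the cost of the learner.

\begin{lemma}\label{lem:path}
Let $\|A\|\le2$. The losses of Algorithm~\ref{alg:adv} are $5$-Lipschitz on $\B$, every complete block has $\|\s_k\|\ge\tau/240$, and $\uu=\uu_{N+1}$ satisfies $A\uu=\mathbf0$, $\|\uu\|\le1$ and
\[
\sum_{t=1}^T\big[f_t(\x_t)-f_t(\uu,1)+g_A(\x_t)\big]\ge\frac12\sum_{k=1}^N\gamma_k\|\s_k\|^2-15\delta T .
\]
\end{lemma}

\begin{proof}
In a live block $\|\bl\|\le4$, and $\bl-\theta_t\vv_t$ is either $\bl$ or its projection onto $\vv_t^\perp$. Hence $\|\h_t\|\le1/10$. This gives $\|\s_k\|\le\tau/10$, and $\|\nabla f_t\|\le1.1+2+\sqrt2<5$ on $\B$.

Consider a complete block, and let $P$ be the orthogonal projector onto $\ker A\cap\bc_k^\perp$. We have $PQ_k=P$, $P\ba=\mathbf0$ and $\|\theta_t\vv_t\|\le1/2$, so
\[
\|\s_k\|\ge\Big\|P\sum_{t\in I_k}\h_t\Big\|\ge\frac\tau{40}\Big(\|P\bxi\|-\frac12\Big)\ge\frac\tau{240}.
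\]

Next we bound $\|\uu_k\|$. If $\|\uu_k\|\le1$ then $\|\uu_k-\bc_k\|\le\delta$. Since $\h_t\perp\bc_k$, this gives $|\h_t^\top\uu_k|\le\delta/10$ for $t\in I_k$, and so $|\s_k^\top\uu_k|\le\tau\delta/10$. We also have $\gamma_k\tau\le1$ and $\sum_k(\gamma_k\tau)^2\le2$. Expanding $\|\uu_k+\gamma_k\s_k\|^2$, we obtain by induction
\[
\tfrac14-\delta T\le\|\uu_k\|^2\le\tfrac14+\tfrac1{50}+\delta T\qquad(k\le N+1).
\]
Thus $\|\uu_k\|\le1$, $\|\bc_k\|\ge1/3$, and $\|A\bc_k\|=\|A(\bc_k-\uu_k)\|\le2\delta$.

We claim that $\h_t^\top\vv_t\le\|A\vv_t\|$ for $t\in I_k$. The left side is at most zero unless the block is live and $\bl^\top\vv_t>\|\vv_t\|/2$. In that case $\vv_t$ is not a hit, so
\[
\|A\vv_t\|\ge\bz^\top A\vv_t=\ba^\top\vv_t>\frac{\|\vv_t\|}{10}\ge\h_t^\top\vv_t ,
\]
which proves the claim. Now $\y_t-\vv_t$ is a multiple of $\bc_k$, with a coefficient of absolute value at most $\|\y_t\|/\|\bc_k\|\le6$. Therefore $\h_t^\top\y_t=\h_t^\top\vv_t\le\|A\y_t\|+12\delta$. Dropping the quadratic term of $f_t$, we get
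\begin{equation}\label{eq:learner}
f_t(\x_t)+g_A(\x_t)\ge-1-12\delta .
\end{equation}
For the comparator, replacing $\bc_k$ by $\uu_k$ changes the quadratic term by at most $2\delta$, so
\begin{equation}\label{eq:comp}
f_t(\uu,1)\le-1-\h_t^\top(\uu-\uu_k)+\frac\mu2\|\uu-\uu_k\|^2+3\delta .
\end{equation}
Both inequalities also hold in the remaining rounds, with $k=N+1$ and $\h_t=\mathbf0$. Since $\uu-\uu_k\in\ker A$, the sum in the lemma is at least
\[
\sum_{k=1}^N\Big[\s_k^\top(\uu-\uu_k)-\frac{\mu\tau}2\|\uu-\uu_k\|^2\Big]-15\delta T .
\]
The update of $\uu_k$ involves no projection, so the usual OGD inequality is an identity:
\[
\s_k^\top(\uu-\uu_k)=\frac{\|\uu-\uu_k\|^2-\|\uu-\uu_{k+1}\|^2}{2\gamma_k}+\frac{\gamma_k}2\|\s_k\|^2 .
\]
Sum over $k$, with the convention $1/\gamma_0=0$. For $k\le N$ the coefficient of $\|\uu-\uu_k\|^2$ is $\frac12(1/\gamma_k-1/\gamma_{k-1}-\mu\tau)\ge0$, and $\uu-\uu_{N+1}=\mathbf0$. This proves the lemma.
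\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c>0$ for which the following holds under Assumption~\ref{ass}. Consider any learner of cost $q$ for the constraints (\ref{eq:g}), and let
\[
L=\min\Big\{T,\ 1+\frac1q\min\Big\{\frac m{\log S},\frac{md}w\Big\}\Big\}.
\]
In each of the two cases below there are a matrix $A$ with $\|A\|\le2$ and an adversary with $5$-Lipschitz losses such that
\begin{align*}
\E[\Reg_T+\Vio_T]&\ge c\sqrt{LT}&&\text{with linear losses,}\\
\E[\Reg_T+\Vio_T]&\ge c\,L\ln(eT/L)&&\text{with $1$-strongly convex losses.}
\end{align*}
The bounds hold even if regret is measured only against the points $(\uu,1)$ with $A\uu=\mathbf0$ and $\|\uu\|\le1$. For a deterministic learner they hold on a fixed sequence of losses.
\end{theorem}

\begin{proof}
Take $A$ from Proposition~\ref{prop:complete}. The weights $\gamma_k$ are nonincreasing, so summation by parts gives
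\[
\sum_{k=1}^N\gamma_k\Pr[\text{block $k$ is complete}]\ge\frac12\sum_{k=1}^N\gamma_k.
\]
The point $(\uu_{N+1},1)$ lies in $\K$, and Lemma~\ref{lem:path} yields
\begin{equation}\label{eq:final}
\E[\Reg_T+\Vio_T]\ge\frac\Gamma{230400}-15\cdot10^{-8},\qquad\text{where }\Gamma=\tau^2\sum_{k=1}^N\gamma_k .
\end{equation}
As $\Gamma\ge1$, the right side is at least $10^{-6}\Gamma$. For $\mu=0$ we have $\Gamma=\tau\sqrt N\ge\sqrt{\tau T/2}$. For $\mu=1$ we have $\Gamma=\tau\sum_{k\le N}1/k\ge\frac\tau2\ln(eT/\tau)$. By (\ref{eq:par}), $c_0L/18\le\tau\le L$, which gives both bounds. Against a deterministic learner, fix an outcome of the adversary's draws that achieves at least the expectation.
\end{proof}

\begin{remark}
For a vector learner, $p=\Theta(m/\log(dT))$, and Assumption~\ref{ass} holds when $C\log(dT)\le m<d/2$ for a large constant $C$. This gives the bounds stated in the introduction. For linear losses a total budget of $qT$ probes, spent at any times, is enough for the proof. Indeed, only the case $k=N$ of Proposition~\ref{prop:complete} is then needed, and $qT/(c_0p)\le N/4$ when $\tau>1$.
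\end{remark}

\subsection{A Matching Algorithm with $O(\sqrt{mT/q})$ Regret and No Violation}

Standard tools suffice to match Theorem~\ref{thm:lower}. We run OGD on blocks of penalized losses and scale each iterate back into $\K$, in the manner of \citet{co} and \citet{mhammedi}.

\begin{theorem}\label{thm:upper}
Suppose that $g(\mathbf0)\le-\rho<0$, and that $m$ probes suffice to compute the value and a subgradient of $g$. Let $\tau=\min\{T,\lceil m/q\rceil\}$ and $G'=G(1+GR/\rho)$. There is a deterministic learner of cost $q$ with $g(\x_t)\le0$ for all $t$ and $\Reg_T\le3RG'\sqrt{\tau T}$. For $\mu$-strongly convex losses, $\mu>0$, there is one with
\[
\Reg_T\le\frac{G'^2}{2\mu}\,\tau\ln(eT/\tau)+2RG\tau.
\]
\end{theorem}

\begin{proof}
Form $N=\lfloor T/\tau\rfloor$ blocks of length $\tau$. Starting from $\uu_1=\mathbf0$, run OGD over $\B$ on the functions
\[
F_k(\uu)=\sum_{t\in I_k}\Big(f_t(\uu)+\frac{GR}\rho[g(\uu)]_+\Big).
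\]
Throughout block $k$ submit $\x_t=\alpha_k\uu_k$, where $\alpha_k=\rho/(\rho+[g(\uu_k)]_+)$. In the remaining rounds submit $\mathbf0$. The first block needs no evaluation of $g$. Each later block needs one, made at the end of the preceding block, so the learner has cost $q$.

By convexity, $g(\x_t)\le\alpha_k[g(\uu_k)]_+-(1-\alpha_k)\rho=0$. Also $\|\x_t-\uu_k\|\le R[g(\uu_k)]_+/\rho$, so $\sum_{t\in I_k}f_t(\x_t)\le F_k(\uu_k)$. The penalty vanishes on $\K$, so $\Reg_T$ is at most the regret of OGD on $F_1,\dots,F_N$ plus $2RG\tau$. These functions are $\tau G'$-Lipschitz, and the regret of OGD is at most $R\tau G'\sqrt N$ \citep{zinkevich}. If they are $\mu\tau$-strongly convex, it is at most $(\tau G')^2(1+\ln N)/(2\mu\tau)$ \citep{hak}.
\end{proof}

For $g_A$ the numbers $R$, $G$ and $\rho$ are absolute constants. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore determine the best value of $\Reg_T+\Vio_T$ for vector learners at every cost $q$. The gap is a factor $O(\sqrt{\log(dT)})$ for convex losses and $O(\log(dT))$ for strongly convex losses. Since the upper bound uses only feasible decisions, on this family the long term constraint $\Vio_T\le0$ is essentially as expensive as feasibility in every round.

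\section{A Separation for Linear Constraints}\label{sec:linear}

For linear constraints the two requirements have different costs. Let $A_1,\dots,A_m$ be the rows of $A$, with $\|A\|\le2$, and consider the $2m$ constraints
\begin{equation}\label{eq:poly}
g_i^\pm(\x)=\pm A_i\y+\frac{z-1}{\sqrt m}\le0,\qquad i=1,\dots,m .
\end{equation}
We write $\mathbf g(\x)\in\R^{2m}$ for the vector of their values. The lower bound carries over to the cumulative violation of \citet{yi}, in which slack in one round cannot offset violation in another.

\begin{corollary}\label{cor:hard}
Under Assumption~\ref{ass}, for every learner of cost $q$ for the constraints (\ref{eq:poly}) there are a matrix $A$ and an adversary with $5$-Lipschitz linear losses such that
\[
\E\Big[\Reg_T+\sqrt2\sum_{t=1}^T\big\|[\mathbf g(\x_t)]_+\big\|\Big]\ge c\sqrt{LT}.
\]
\end{corollary}

\begin{proof}
The comparators of Theorem~\ref{thm:lower} satisfy (\ref{eq:poly}), so it suffices to show $g_A(\x)\le\sqrt2\|[\mathbf g(\x)]_+\|$. Let $e_i=[\,|A_i\y|+(z-1)/\sqrt m\,]_+$, so that $\|\be\|\le\|[\mathbf g(\x)]_+\|$. If $z\le1$, then $|A_i\y|\le e_i+(1-z)/\sqrt m$, and so $\|A\y\|\le\|\be\|+1-z$. If $z>1$, then $\|\be\|^2\ge\|A\y\|^2+(z-1)^2\ge g_A(\x)^2/2$.
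\end{proof}

The long term violation of a linear constraint, in contrast, depends only on the sum of the decisions. A learner can therefore take unconstrained gradient steps and check the constraints only occasionally. Algorithm~\ref{alg:lazy} does this for a general system $H\x\le\bb$ of $M$ constraints. It is a lazy variant of the primal-dual methods of \citet{mjy} and \citet{yuneely}. Its multipliers use the last block as a prediction of the next, as in optimistic online learning \citep{rs}.

\begin{algorithm}[tb]
\caption{Lazy multipliers for linear long term constraints}\label{alg:lazy}
\begin{algorithmic}[1]
\STATE {\bf Input}: $H\in\R^{M\times d}$, $\bb\in\R^M$, step sizes $\eta$ and $\beta$, tightening $\gamma$
\STATE {\bf Initialization}: $\x_1=\mathbf0$, $\blambda_1=\s_0=\mathbf0$, $\bb'=\bb-\gamma\mathbf1$
\FOR{$k=1,\dots,N=\lfloor T/M\rfloor$}
\FOR{$t\in I_k=\{(k-1)M+1,\dots,kM\}$}
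\STATE Submit $\x_t$ and set $\x_{t+1}=\Pi_\B\big(\x_t-\eta(\nabla f_t(\x_t)+H^\top\blambda_k)\big)$
\ENDFOR
\STATE Set $\vv_k=H\sum_{t\in I_k}\x_{t+1}-M\bb'$, \ $\s_k=\s_{k-1}+\vv_k$, \ $\blambda_{k+1}=\beta[\s_k+\vv_k]_+$, and store $H^\top\blambda_{k+1}$
\ENDFOR
\STATE Submit $\mathbf0$ in any remaining rounds
\end{algorithmic}
\end{algorithm}

The $i$th multiplier depends only on the $i$th row, so the update after each block takes one pass over the rows. The algorithm thus has cost $q=1$ and uses $O(d)$ amortized operations per round. For $M\le d$ it is a vector learner.

\begin{theorem}\label{thm:lazy}
Let the rows of $H$ have norm at most $G$, and let $\bb\ge\rho\mathbf1$ with $0<\rho\le RG$. Suppose $T\ge(10RGM^2/\rho)^4$, and set $\eta=R/(G\sqrt T)$, $\beta=1/(2\eta G^2M^4)$ and $\gamma=10RGM^2T^{-3/4}$. Then the decisions of Algorithm~\ref{alg:lazy} satisfy $\sum_{t=1}^T(H\x_t-\bb)\le\mathbf0$ and $\Reg_T\le4RG\sqrt T$.
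\end{theorem}

\begin{proof}
The condition on $T$ gives $\gamma/\rho\le T^{-1/2}$, $M\le\sqrt T$, and $T':=NM\ge T/2$. Let $\x_*$ minimize $\sum_tf_t$ over $\K$. The point $\uu=(1-\gamma/\rho)\x_*$ satisfies $H\uu\le\bb'$. With $\Delta_t=\|\x_{t+1}-\x_t\|$, the optimality condition of the projection gives, for $t\in I_k$,
\[
\big(\nabla f_t(\x_t)+H^\top\blambda_k\big)^\top(\x_{t+1}-\uu)\le\frac{\|\x_t-\uu\|^2-\|\x_{t+1}-\uu\|^2-\Delta_t^2}{2\eta}.
\]
We sum over $t$, using convexity of $f_t$, $\blambda_k\ge\mathbf0$, and $G\Delta_t\le\eta G^2+\Delta_t^2/(4\eta)$, to get
\begin{equation}\label{eq:primal}
\sum_{t\le T'}\big[f_t(\x_t)-f_t(\uu)\big]+\sum_{k\le N}\blambda_k^\top\vv_k\le\frac32RG\sqrt T-\frac1{4\eta}\sum_{t\le T'}\Delta_t^2 .
\end{equation}

Put $\x_t=\mathbf0$ for $t\le0$ and $\vv_0=-M\bb'\le\mathbf0$. The function $\Psi(\s)=\frac\beta2\|[\s]_+\|^2$ is convex and $\beta$-smooth, and $\blambda_k=\nabla\Psi(\s_{k-1}+\vv_{k-1})$ for all $k\ge1$. Smoothness and convexity at the point $\s_{k-1}+\vv_{k-1}$ give
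\[
\Psi(\s_k)-\Psi(\s_{k-1})\le\blambda_k^\top\vv_k+\frac\beta2\|\vv_k-\vv_{k-1}\|^2 .
\]
Here $\vv_k-\vv_{k-1}=H\sum_{t\in I_k}(\x_{t+1}-\x_{t+1-M})$ and $\|H\|^2\le MG^2$. Applying the Cauchy--Schwarz inequality twice,
\[
\sum_{k\le N}\|\vv_k-\vv_{k-1}\|^2\le M^3G^2\sum_{t\le T'}\ \sum_{j=t+1-M}^t\Delta_j^2\le M^4G^2\sum_{t\le T'}\Delta_t^2 .
\]
By the choice of $\beta$, combining these inequalities with (\ref{eq:primal}) yields
\begin{equation}\label{eq:both}
\sum_{t\le T'}\big[f_t(\x_t)-f_t(\uu)\big]+\Psi(\s_N)\le\frac32RG\sqrt T .
\end{equation}
Replacing $\uu$ by $\x_*$ costs at most $RGT\gamma/\rho\le RG\sqrt T$, and the remaining rounds cost at most $RGM\le RG\sqrt T$. Since $\Psi\ge0$, we get $\Reg_T\le3.5RG\sqrt T$.

The sum in (\ref{eq:both}) is at least $-2RGT$, so $\|[\s_N]_+\|^2\le7RGT/\beta=14R^2G^2M^4\sqrt T$. The vector $\s_N$ involves the iterates $\x_2,\dots,\x_{T'+1}$, and shifting to $\x_1,\dots,\x_{T'}$ changes each coordinate by at most $RG$. Hence each coordinate of $\sum_{t\le T'}(H\x_t-\bb)$ is at most
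\[
\sqrt{14}\,RGM^2T^{1/4}+RG-\gamma T/2\le-\tfrac14RGM^2T^{1/4}.
\]
The remaining decisions are feasible, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:sep}
Let $m$ be large, $d=2m+1$, and $400^4m^{10}\le T\le m^{O(1)}$. Consider the constraints (\ref{eq:poly}) with $5$-Lipschitz losses. Some deterministic vector learner of cost $1$ has regret $O(\sqrt T)$ and satisfies every constraint in the long run. A vector learner whose decisions are always feasible has worst case expected regret $\Omega(\sqrt{mT/\log m})$ at cost $1$, and it needs cost $\Omega(m/\log m)$ to achieve regret $O(\sqrt T)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lazy} with $M=2m$, $R=2$, $G=5$ and $\rho=1/\sqrt m$. Then apply Corollary~\ref{cor:hard}, noting that $p=\Theta(m/\log m)$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have determined, up to a logarithm, the rate at which regret can be exchanged for memory accesses when the constraints are known in advance. For general convex constraints, no preprocessing removes the need to read essentially their whole description in an average round, and a speedup by a factor $L$ costs a factor $\sqrt L$ in regret or violation. For linear constraints, the long term formulation of \citet{mjy} gives a saving that is impossible under feasibility in every round.

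Our results have two limits. The adversary reacts to the current decision, so Theorem~\ref{thm:lower} does not cover randomized learners facing a sequence of losses fixed in advance. Also, the theorem is sharp when a cell holds about one vector, and it does not give an $\Omega(md)$ bound for algorithms that access scattered scalars. It would also be useful to remove the remaining logarithm, and to find the trade-off for smooth nonlinear constraints, since our proof uses the kink of $g_A$ along $\ker A$.

\appendix
\section{Finite Precision}\label{app:round}

The lower bound does not rely on $A$ having real entries. Round each $A$ to a matrix $\tilde A$ with entries of $O(\log(dT))$ bits, such that $\|\tilde A\|\le2$ and $\|\tilde A-A\|\le\delta$. A learner for such matrices, preceded by this rounding, is a learner for all $A$. We have $|g_{\tilde A}-g_A|\le2\delta$ on $\B$, and the comparator $(\uu,1-\delta)$ is feasible for $g_{\tilde A}$. Passing to $g_{\tilde A}$ therefore lowers the right side of (\ref{eq:final}) by at most $7\delta T$, and it remains at least $10^{-6}\Gamma$.

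For the algorithms, let $\epsilon=(dT)^{-C}$ with $C$ a large constant. In Theorem~\ref{thm:upper}, store $\tilde A$ with $\|\tilde A-A\|\le\epsilon$ and use the constraint $\tilde g=g_{\tilde A}+2\epsilon$. Then $g_A\le\tilde g\le g_A+4\epsilon$ on $\B$. Points feasible for $\tilde g$ lie in $\K$, and $(1-4\epsilon)\x$ is feasible for $\tilde g$ whenever $\x\in\K$. The change of constraint thus adds $O(\epsilon T)$ to the regret. We round the stored value $[\tilde g(\uu_k)]_+$ upward, which keeps the decisions feasible. In Algorithm~\ref{alg:lazy}, we round the data and the parameters once, with $\beta$ rounded downward, and compute $\vv_k$, $\s_k$ and $\blambda_k$ exactly from the stored iterates.

In both algorithms we round the coordinates of iterates and loss gradients toward zero, with error at most $\epsilon$ in norm, so the iterates stay in $\B$. On our instances all quantities are bounded by a fixed polynomial in $dT$ and so take $O(\log(dT))$ bits. Both proofs sum one-step inequalities that are valid from any current iterate. Rounding perturbs each inequality by $\epsilon$ times a fixed polynomial in $dT$, and these errors only add up. For large $C$ their total is negligible, and in Theorem~\ref{thm:lazy} it is absorbed by the slack left in both final bounds.

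\end{document}
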